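# The Sample Complexity of Canonical Correlation Analysis for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how many samples are needed to learn the leading pair of canonical directions to error $\epsilon$ when the canonical correlations are $\rho_1>\rho_2\ge\cdots$. In dimension $d$ the answer is $d+V/\epsilon$, where $V=(1-\rho_1)\sum_{j\ge2}(1-\rho_j)/(\rho_1-\rho_j)^2$. It is the same for Gaussian, sub-Gaussian and regular polynomial-tail inputs, with unknown covariances and no independence between coordinates.

Empirical risk minimization (ERM) does not attain this bound. We give a sub-Gaussian instance on which $O(d)$ samples suffice, while ERM has zero alignment with the truth at sample sizes up to order $d^{3/2}$. Our estimator reweights the samples so that the shifted and inverted covariance matrix evolves almost as a martingale. It finds the weights and the shift by log-determinant maximization, without knowing the spectrum. It also estimates $\rho_1$ at the parametric rate, and it has a dimension-free counterpart for principal component analysis (PCA).

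## 1 Introduction

Consider centered random vectors $x\in\mathbb R^{d_x}$ and $y\in\mathbb R^{d_y}$ with covariance matrices $E_{xx},E_{yy}$ and cross-covariance $E_{xy}$, and put $d=d_x+d_y$. Canonical correlation analysis (CCA; Hotelling, 1936) asks for the solution $(u^*,v^*)$ of

$$
\max_{u,v}\ u^\top E_{xy}v\qquad\text{s.t.}\qquad u^\top E_{xx}u=v^\top E_{yy}v=1. \tag{1}
$$

The canonical correlations $\rho_1\ge\rho_2\ge\cdots$ are the singular values of $E_{xx}^{-1/2}E_{xy}E_{yy}^{-1/2}$, and $\Delta=\rho_1-\rho_2$ is the gap. We observe $N$ independent copies of $(x,y)$. ERM solves (1) with the sample covariances.

Gao et al. (2019) proved that ERM reaches a small error $\epsilon$ from $O(d\log^2d/(\epsilon\Delta^2))$ sub-Gaussian samples. Up to the logarithm, this is optimal for the worst spectrum with gap $\Delta$. They also analyzed a streaming shift-and-invert method that is given a good estimate of $\rho_1$. Its guarantee for heavy tails was better than their guarantee for ERM, and they left open whether their analysis of ERM is tight.

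The bound $d/(\epsilon\Delta^2)$ treats all $d$ directions as if they were as hard to exclude as the second one. A finer prediction comes from classical asymptotics. For Gaussian data with $d$ fixed and $N\to\infty$, the error is of order $V/N$ (Anderson, 1999), where

$$
V=\sum_{j=2}^{d_x}V_j,\qquad V_j=\frac{(1-\rho_1)(1-\rho_j)}{(\rho_1-\rho_j)^2}. \tag{2}
$$

Here $d_x\ge d_y$, and $\rho_j=0$ for $j>d_y$. The difference can be large. If $\rho_1=1/2$, $\Delta=d^{-1/2}$ and all other correlations vanish, then $V$ is of order $d$ while $d/\Delta^2=d^2$.

We ask whether the error $V/N$ is attainable as soon as it is small, for dependent and heavy-tailed data, and whether ERM attains it.

**Our contributions.**

- First, we show that ERM can need polynomially more samples than necessary. On a sub-Gaussian instance with the spectrum above, it fails for all $4d\le N\le cd^{3/2}$ (Theorem 2).
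- Second, we give an estimator with error $O(V/N)$ whenever $N\ge C(d+V)$ (Theorem 8). The bound has no logarithmic factor and no condition number, and the estimator needs no information about the spectrum. The result follows from a theorem on generalized eigenproblems that also covers PCA (Theorem 6 and Corollary 7).
- Third, we prove that for each fixed spectrum, every estimator needs $\Omega(d+V/\epsilon)$ samples, even for Gaussian data with known auto-covariances (Theorem 9). Up to constants, Gaussian inputs are therefore the hardest in our class, spectrum by spectrum.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The vectors $e_j$ form the standard basis. Unless stated otherwise, $c,C>0$ depend only on the regularity constant $K$ defined below, and may change from line to line.

## 2 Problem setup

**Assumptions.**

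1. The matrices $E_{xx}$ and $E_{yy}$ are invertible. Their condition numbers are unrestricted.
2. We have $d_x\ge\max(d_y,2)$ and $1>\rho_1>\rho_2$.

**Distribution classes.** Let $K\ge1$. A random vector $z$ with $\Sigma=\mathbb E[zz^\top]$ is *$K$-regular* if

$$
\big\|\big(z^\top Mz-K\operatorname{tr}(M\Sigma)\big)_+\big\|_{L^2}\le K\,\|\Sigma^{1/2}M\Sigma^{1/2}\|_F\qquad\text{for all }M\succeq0. \tag{3}
$$

This condition involves only four moments. It does not ask quadratic forms to concentrate around their means. It implies

$$
\|z^\top Mz\|_{L^2}\le2K\operatorname{tr}(M'\Sigma)\qquad\text{whenever }-M'\preceq M\preceq M'. \tag{4}
$$

**Lemma 1.** *Linear maps preserve $K$-regularity. An isotropic vector $z$ in any of the following classes is $K$-regular, with $K$ depending only on the constants of the class.*

- *Sub-Gaussian: $\mathbb P(|q^\top z|>t)\le2e^{-t^2/C_0}$ for all unit vectors $q$.*
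- *Regular polynomial-tail (Srivastava and Vershynin, 2013): for some $r>1$, $\mathbb P(\|\Pi z\|^2>t)\le C_0t^{-1-r}$ for all orthogonal projections $\Pi$ and all $t>C_0\operatorname{rank}\Pi$.*
- *Independent centered coordinates with fourth moments at most $C_0$.*

The first two are the unbounded classes of Gao et al. (2019).

**Measure of error.** We use their alignment and disregard a common change of sign:

$$
\operatorname{align}(u,v)=\frac12\left(\frac{u^\top E_{xx}u^*}{\|E_{xx}^{1/2}u\|}+\frac{v^\top E_{yy}v^*}{\|E_{yy}^{1/2}v\|}\right),\qquad \operatorname{err}(u,v)=1-|\operatorname{align}(u,v)|.
$$

The appendices contain all proofs.

## 3 The sample complexity of ERM

**Theorem 2 (ERM is polynomially suboptimal).** *There is an absolute constant $c>0$ such that the following holds for all large $d$. There is a sub-Gaussian distribution, with an absolute constant $C_0$, for which $E_{xx}=I$, $E_{yy}=I$, $\Delta=d^{-1/2}$ and $V\le3d$. For every $4d\le N\le cd^{3/2}$, with probability at least $0.9$, the ERM solution has alignment $0$ and the ERM value exceeds $\rho_1+cd/N$.*

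The reason is as follows. The leading eigenvector is governed by the inverse of a shifted matrix, and a sample's influence on that inverse is distorted by its leverage. For Gaussian data the leverages are nearly equal, so the distortion is close to a common rescaling. With dependent coordinates, the leverages can vary by a constant factor and be correlated with the leading variates. Nearly tied correlations then move by different amounts of order $d/N$, and their order can be reversed.

**Comparison to prior analysis.** Bias caused by unequal variances is familiar in PCA (Zhang et al., 2022; Abbe et al., 2022) and in regression with many instruments (Hausman et al., 2012). Theorem 2 is an elementary instance of this effect. The difficulty is to remove it. When $N$ is proportional to $d$, a bias of constant order must be reduced to order $N^{-1/2}$, with no model for the dependence.

## 4 Reweighted shift-and-invert

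We work with a generalized eigenproblem. Let $a,b\in\mathbb R^d$ be $K$-regular, where $a=0$ is allowed, and let $A_0\succeq0$ be known. Set

$$
A=A_0+\mathbb E[aa^\top]\succ0,\qquad B=\mathbb E[bb^\top].
$$

Let $Bp_j=\mu_jAp_j$, where the $p_j$ are $A$-orthonormal and $\mu_1>\mu_2\ge\cdots\ge0$. Define

$$
g_j=1-\frac{\mu_j}{\mu_1},\qquad \sigma_j=\mathbb E(p_j^\top a)^2+\frac{\mu_j}{\mu_1}\le2,\qquad D_0=1+\sum_{j\ge2}\frac{\sigma_j}{g_j^2}.
$$

A *batch* consists of $n$ copies of $a$ and $n$ copies of $b$, all independent. For weights $w\in\mathbb R^{2n}$ and a shift $\nu>0$, put

$$
\hat A(w)=A_0+\frac1n\sum_{i=1}^nw_ia_ia_i^\top,\qquad \hat B(w)=\frac1n\sum_{i=1}^nw_{n+i}b_ib_i^\top,\qquad \hat H_\nu(w)=\hat A(w)-\nu\hat B(w).
$$

**Roadmap for this section.** We want to estimate $(A-\nu B)^{-1}$ when $1-\nu\mu_1$ is of order $n^{-1/2}$. Lemma 3 shows that suitable weights achieve this, but those weights depend on the unknown inverse. Lemma 4 recovers them from a concave program, and Lemma 5 lets us locate the shift. Theorem 6 combines the three.

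### 4.1 Weights that remove the bias of the inverse

Let $Q\succ0$ and $s=\pm1$. By the Sherman–Morrison formula,

$$
(Q^{-1}+sw\,\xi\xi^\top)^{-1}=Q-sQ\xi\xi^\top Q\qquad\text{when}\qquad w=\frac1{1-s\,\xi^\top Q\xi}. \tag{5}
$$

With this weight, the update of the inverse is linear in $\xi\xi^\top$. The next lemma shows that one fixed approximation of the inverse can supply all the weights.

In the lemma, the shift is absorbed into $b$. For $i\le n$, write $(\xi_i,s_i)=(a_i/\sqrt n,1)$ and $(\xi_{n+i},s_{n+i})=(b_i/\sqrt n,-1)$. Define

$$
\|M\|_*^2=\mathbb E(a^\top Ma)^2+\mathbb E(b^\top Mb)^2,\qquad \psi(w)=\log w+\frac1w.
$$

**Lemma 3 (Reweighted inverse).** *Let $H_0$ be a fixed symmetric matrix, and put*

$$
H=H_0+\mathbb E[aa^\top]-\mathbb E[bb^\top],\qquad S=\mathbb E[aa^\top]+\mathbb E[bb^\top].
$$

*Suppose that $0\prec H\preceq2I$ and $S\preceq2I$. Let $R=H^{-1}$ and $D\ge\max\{1,\operatorname{tr}(RSR)\}$, and suppose that $\eta=D/n\le c$. Fix a symmetric $P$ with $\|P-R\|_*\le\sqrt D$, and set*

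$$
w_i=\frac1{1-s_i\xi_i^\top P\xi_i},\qquad \hat R=\Big(H_0+\sum_{i=1}^{2n}s_iw_i\xi_i\xi_i^\top\Big)^{-1}. \tag{6}
$$

*There is an event $\mathcal E$ of probability at least $1-C\eta$ on which all $w_i\in[\frac45,\frac43]$, $\hat R$ exists, and*

$$
\hat R\succ0,\qquad \|\hat R-R\|_*\le\tfrac12\sqrt D,\qquad \|\hat RS^{1/2}\|_F\le2\sqrt D.
$$

*Moreover:*

(a) $\ \mathbb E\big[1_{\mathcal E}\|(\hat R-R)q\|^2\big]\le C\eta\,\|S^{1/2}Rq\|^2$ *for each fixed $q$;*

(b) $\ \mathbb E\big[1_{\mathcal E}\sum_i\|\hat R\xi_i\|^4\big]\le C\eta D$;

(c) $\ \mathbb E\big[1_{\mathcal E}\sum_i\big(s_i\xi_i^\top\hat R\xi_i-\psi'(w_i)\big)^2\big]\le C\eta$.

The weighted matrix need not be a spectral approximation of $H$, and we do not use such an approximation.

### 4.2 Finding the weights by concave maximization

Part (c) says that the ideal weights nearly solve equations that involve only the data. These are the stationarity equations of

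$$
\Phi_\nu(w)=\log\det\hat H_\nu(w)-\sum_{i=1}^{2n}\psi(w_i),\qquad w\in[\tfrac12,\tfrac32]^{2n},\quad \hat H_\nu(w)\succ0. \tag{7}
$$

On this interval $\psi''(w)=(2-w)/w^3\ge1/7$, so $\Phi_\nu$ is strongly concave. When (7) is feasible, let $\hat w_\nu$ be its unique maximizer and put $P_\nu=\hat H_\nu(\hat w_\nu)^{-1}$.

**Lemma 4 (Near-stationary weights).** *Let $w^*$ be feasible, let $R^*=\hat H_\nu(w^*)^{-1}$, and suppose that $\|\nabla\Phi_\nu(w^*)\|\le g\le1/2$. Then $\|\hat w_\nu-w^*\|\le7g$, and*

$$
P_\nu=R^{*1/2}(I+F)R^{*1/2}\qquad\text{with}\qquad\|F\|_F\le2g.
$$

### 4.3 Locating the shift

Fix a small constant $\theta$ and let $\tau=(\theta n)^{-1/2}$. Call $\nu$ *accepted* if (7) is feasible and

$$
\operatorname{tr}\big[(\nu\hat B(\mathbf 1)P_\nu)^2\big]\le\tau^{-2}. \tag{8}
$$

Feasibility alone does not show that $\nu<1/\mu_1$, because the program can suppress the leading eigenvalue by changing the weights. The following deterministic lemma is what allows (8) to exclude this.

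**Lemma 5 (Comparison of shifts).** *Let $\tau\le1$, let $\nu$ be accepted, and let $\nu'=(1-h)\nu$ with $0\le h<1$. Then*

$$
\|\hat w_\nu-\hat w_{\nu'}\|\le\frac{16h}\tau,\qquad \hat H_{\nu'}(\hat w_\nu)\succeq\frac{\tau+h}3\,\hat A(\hat w_\nu).
$$

**Algorithm 1 (Reweighted shift-and-invert).** The input is $\theta$ and two independent batches.

1. On the first batch, find the largest accepted shift $\hat\nu$ in the grid $\{e^{k\tau}:k\in\mathbb Z\}$. Set $P=P_{\hat\nu}$.
2. On the second batch, set $w_i=(1-a_i^\top Pa_i/n)^{-1}$ and $w_{n+i}=(1+\hat\nu\,b_i^\top Pb_i/n)^{-1}$.
3. Return $\hat\mu=1/\hat\nu$ and a top generalized eigenvector $\hat p$ of the second-batch pair $(\hat B(w),\hat A(w))$.

If a step is undefined, the output is arbitrary.

Let $\tilde\mu$ be the top unweighted generalized eigenvalue of the first batch. Every feasible shift is below $3/\tilde\mu$, so step 1 can scan downward from there. On the success event below, it solves $O(\sqrt n)$ concave programs. We analyze their exact solutions.

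### 4.4 Total sample complexity

**Theorem 6.** *For $K\ge1$ and $\delta\in(0,1)$ there are $\theta,C_1>0$, depending only on $(K,\delta)$, with the following property. Let $n\ge C_1D_0$ and fix any $\kappa_2,\dots,\kappa_d\ge0$. Normalize the output of Algorithm 1 as $\hat p=\sum_j\beta_jp_j$ with $\sum_j\beta_j^2=1$. With probability at least $1-\delta$,*

$$
0\le\log\frac{\hat\mu}{\mu_1}\le\frac{C_1}{\sqrt n},\qquad \sum_{j\ge2}\kappa_j\beta_j^2\le\frac{C_1}n\left(\max_{j\ge2}\frac{\kappa_j}{g_j^2}+\sum_{j\ge2}\frac{\kappa_j\sigma_j}{g_j^2}\right).
$$

Taking $a=0$ and $A_0=I$ gives a bound with no dependence on the ambient dimension.

**Corollary 7 (PCA).** *Let $b$ be $K$-regular, let $\mathbb E[bb^\top]$ have eigenvalues $\mu_1>\mu_2\ge\cdots$, and put*

$$
D_0=1+\sum_{j\ge2}\frac{\mu_1\mu_j}{(\mu_1-\mu_j)^2}.
$$

*There is $C_2=C_2(K,\delta)$ such that, from $N\ge C_2D_0$ samples, Algorithm 1 achieves $\sin^2\angle(\hat p,p_1)\le C_2D_0/N$ and $|\hat\mu/\mu_1-1|\le C_2/\sqrt N$ with probability at least $1-\delta$.*

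**Comparison to prior analysis.** Jirak and Wahl (2018) obtain these error rates, up to logarithms, for ordinary sample PCA under coordinatewise moment assumptions. They require $N/\log N$ to exceed the square of the relative rank

$$
\sum_{j\ge2}\frac{\mu_j}{\mu_1-\mu_j}+\frac{\mu_1}{\mu_1-\mu_2},
$$

and they show that such a condition is needed for sample PCA in their setting. For the spectrum $(1,1-d^{-1/2},\frac12,\dots,\frac12)$, their condition asks for more than order $d^2$ samples, whereas $D_0=O(d)$. Appendix B shows that sample PCA can fail on this spectrum up to $N=cd^{3/2}$, even for sub-Gaussian data. Recent work on sample eigenvectors (arXiv:2612.16989) imposes independence conditions on the coordinates, which we do not.

**Comparison to earlier reweighting.** The weight in (5) is the one used by Niu et al. (2025) to remove inversion bias in row sampling, following Dereziński et al. (2021). In that setting, the leverage scores are computed from a matrix that is available. Tracking an inverse through rank-one updates follows Batson et al. (2012) and Srivastava and Vershynin (2013), and self-consistent sample weights appear in Tyler (1987). Our additions are the estimate of the inverse at distance $n^{-1/2}$ from its pole, the program (7) that learns the weights, and the rule (8) that learns the shift.

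## 5 The sample complexity of CCA

### 5.1 Upper bound

Take

$$
a=\begin{bmatrix}x\\-y\end{bmatrix},\qquad b=\begin{bmatrix}x\\y\end{bmatrix},\qquad A_0=0.
$$

Then $\mu_1=(1+\rho_1)/(1-\rho_1)$, and $p_1$ is proportional to $(u^*,v^*)$. Use each sample to form either one $a$ or one $b$, so that $n=\lfloor N/4\rfloor$. Run Algorithm 1, write $\hat p=(\hat u,\hat v)$, and put $\hat\rho=(\hat\mu-1)/(\hat\mu+1)$.

**Theorem 8 (Main result).** *Let $(x,y)$ be $K$-regular and let $\delta\in(0,1)$. There are $\theta$ and $C_3$, depending only on $(K,\delta)$, such that for $N\ge C_3(d+V)$, with probability at least $1-\delta$,*

$$
\operatorname{err}(\hat u,\hat v)\le\frac{C_3V}N,\qquad |\hat\rho-\rho_1|\le\frac{C_3(1-\rho_1^2)}{\sqrt N}.
$$

*In particular, $C_3(d+V/\epsilon)$ samples give error at most $\epsilon$, for every $\epsilon\in(0,1)$.*

### 5.2 Lower bound for Gaussian inputs

**Theorem 9.** *Fix any dimensions and spectrum satisfying our assumptions, and let $\epsilon<1/256$. Suppose that an estimator has error at most $\epsilon$ with probability at least $0.9$ on every centered Gaussian distribution with this spectrum and with $E_{xx}=I$, $E_{yy}=I$. Then*

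$$
N\ge\max\left\{\frac d6,\ \frac V{2048\,\epsilon}\right\}.
$$

Gaussian vectors are $2$-regular. Hence for every $K\ge2$, every spectrum and every $\epsilon<1/256$, the minimax sample complexity over $K$-regular distributions, at confidence $0.9$, is

$$
\Theta_K\!\left(d+\frac V\epsilon\right).
$$

**Comparison to prior analysis.** The Gaussian minimax bounds of Gao, Ma and Zhou (2017) and Ma and Li (2020) concern classes specified by the leading correlations and the gap. Ma and Li identified the factor $(1-\rho_1^2)(1-\rho_2^2)$. Their upper bound has a remainder $d^2/(N^2\Delta^4)$, so it is informative only when $N\gtrsim d/\Delta^2$. Bao et al. (2019) and Bykhovskaya and Gorin (2023) describe ERM in the proportional limit for Gaussian and related models. Lower bounds for PCA that depend on the whole spectrum appear in Wahl (2022). We know of no earlier upper bound of order $d+V/\epsilon$ for general sub-Gaussian inputs.

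Table 1 collects the bounds.

| Method | Inputs | Samples for error $\epsilon$ | Spectrum of Theorem 2, constant $\epsilon$ |
|---|---|---|---|
| ERM (Gao et al., 2019) | sub-Gaussian | $O\big(d\log^2d/(\epsilon\Delta^2)\big)$ | $O(d^2\log^2d)$ |
| ERM (Theorem 2) | sub-Gaussian | | fails up to $cd^{3/2}$ |
| Algorithm 1 (Theorem 8) | $K$-regular | $O(d+V/\epsilon)$ | $O(d)$ |
| Any estimator (Theorem 9) | Gaussian | $\Omega(d+V/\epsilon)$ | $\Omega(d)$ |

*Table 1: Sample complexity of the leading canonical pair.*

## 6 Conclusion

The error predicted by fixed-dimensional Gaussian theory is attainable, up to a constant, as soon as $N$ exceeds a constant multiple of $d+V$. This holds for every spectrum and for dependent, heavy-tailed inputs. ERM does not attain it, but ERM on a suitably reweighted sample does.

We have treated only the leading pair. A shift between two interior eigenvalues makes the shifted matrix indefinite, so (7) no longer applies, and the corresponding result for canonical subspaces remains open. Our constants depend polynomially on $1/\delta$, and the estimator stores its data. We also do not know whether (3) can be replaced by a bound on the kurtosis of one-dimensional projections.

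## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** Replacing $z$ by $Uz$ has the same effect on $z^\top Mz$, $\operatorname{tr}(M\Sigma)$ and $\operatorname{tr}[(M\Sigma)^2]$ as replacing $M$ by $U^\top MU$. This proves the first claim.

In the polynomial-tail class we may assume $C_0\ge1$. For every nonzero projection $\Pi$,

$$
\mathbb E\big(\|\Pi z\|^2-C_0\operatorname{rank}\Pi\big)_+^2\le\int_0^\infty2sC_0(1+s)^{-1-r}\,ds=:C_0'^2<\infty.
$$

Write $M=\int_0^{\|M\|}\Pi_h\,dh$, where $\Pi_h$ projects onto the eigenspaces of $M$ with eigenvalue above $h$. Minkowski's inequality gives $\|(z^\top Mz-C_0\operatorname{tr}M)_+\|_{L^2}\le C_0'\|M\|$, which implies (3).

In the sub-Gaussian class, a $\frac12$-net gives $\mathbb P(\|\Pi z\|^2>t)\le2\cdot5^{\operatorname{rank}\Pi}e^{-t/(4C_0)}$. So $z$ has regular polynomial tails with $r=2$.

For independent coordinates, $\operatorname{Var}(z^\top Mz)\le(2+C_0)\|M\|_F^2$. For Gaussian coordinates the variance is $2\|M\|_F^2$. ∎

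## Appendix B. Proofs for Section 3

**Proof of Theorem 2.** Let $d_y=2$, $\rho_1=\frac12$ and $\rho_2=\frac12-d^{-1/2}$. Draw $J$ uniformly from $\{1,2\}$. Given $J=j$, let $(x_j,y_j)/\sqrt2$ be a standard bivariate normal vector with correlation $\rho_j$. If $J=2$, let the $m=d-4$ coordinates $x_3,\dots,x_{d_x}$ also be independent $\mathcal N(0,2)$ variables. All other coordinates are zero.

The auto-covariances are identities and the canonical correlations are $\rho_1,\rho_2$. Thus $V\le d/2+2m\le3d$. Each of the two Gaussian components has covariance at most twice that of the mixture, so the whitened mixture is sub-Gaussian with an absolute constant.

With probability tending to one, both group sizes $N_1,N_2$ lie in $[N/3,2N/3]$. In particular $N_2>m+1$. The groups use disjoint coordinates, so the empirical problem splits into two blocks. The correlation $r_1$ of the first block satisfies $r_1^2=\rho_1^2+O_P(N^{-1/2})$, uniformly in $d$.

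The correlation $r_2$ of the second block is the cosine of the angle between the data column of $y_2$ and the span of the columns of $x_2,\dots,x_{d_x}$. The column of $x_2$ alone gives a squared cosine $r_0^2=\rho_2^2+O_P(N^{-1/2})$. The other $m$ columns add an independent, uniformly distributed subspace of its orthogonal complement. Therefore

$$
r_2^2=r_0^2+(1-r_0^2)\,\beta,\qquad \beta\sim\operatorname{Beta}\Big(\frac m2,\frac{N_2-1-m}2\Big).
$$

The variable $\beta$ has mean $m/(N_2-1)$ and relative standard deviation at most $\sqrt{2/m}$. Also $\rho_1^2-\rho_2^2\le d^{-1/2}$. So with probability at least $0.9$,

$$
r_2^2-\max(r_1^2,\rho_1^2)\ge\frac d{2N}-\frac C{\sqrt N}-\frac1{\sqrt d}\ge\frac d{4N},
$$

provided $4d\le N\le cd^{3/2}$. ERM then selects the second block, on which $u^*$ and $v^*$ vanish. ∎

**The same example for PCA.** With probability $\frac12$, let $b\sim\mathcal N(0,2e_1e_1^\top)$. Otherwise let $b\sim\mathcal N(0,\operatorname{diag}(0,2-2d^{-1/2},1,\dots,1))$. The sample covariance $\hat B$ is block diagonal, and its first block is $1+O_P(N^{-1/2})$. The top eigenvalue of the second block is at least

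$$
\frac{\|\hat Be_2\|^2}{\hat B_{22}}=\hat B_{22}+\frac{\chi^2_{d-2}}N,\qquad \hat B_{22}=1-d^{-1/2}+O_P(N^{-1/2}).
$$

Hence sample PCA also selects the wrong block, with probability at least $0.9$, for $4d\le N\le cd^{3/2}$.

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 3

Write $|y|=\|S^{1/2}y\|$, so that $|y|\le\sqrt2\|y\|$. Let $\mathbb E_k$ denote expectation over $\xi_k$ given the earlier samples. We replace the expected terms in $H$ by weighted samples, one at a time.

**The process.** Call a matrix $M\succ0$ *good* if

$$
\|M-R\|_*\le\tfrac12\sqrt D\qquad\text{and}\qquad\|(M-R)S^{1/2}\|_F\le\sqrt D.
$$

A good matrix satisfies $\|MS^{1/2}\|_F\le2\sqrt D$. Set $R_0=R$. Step $k$ is *active* if $R_{k-1}$ is good and every earlier step was active and *tame*, as defined below. At an inactive step, set $R_k=R_{k-1}$.

Consider an active step. Write $M=R_{k-1}$, $\xi=\xi_k$, $s=s_k$ and $\Gamma=\mathbb E[\xi\xi^\top]\preceq S/n$. Both $\|M\Gamma\|$ and $\|\Gamma^{1/2}M\Gamma^{1/2}\|$ are at most $3\sqrt D/n\le3\eta$. Hence

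$$
Q=(M^{-1}-s\Gamma)^{-1}\succ0,\qquad Q-M=sQ\Gamma M=sM\Gamma Q.
$$

For small $\eta$ it follows that $\|QS^{1/2}\|_F\le4\sqrt D$, that $|Qq|\le2|Mq|$ for all $q$, and that $\pm(Q-M)\preceq2M\Gamma M$. By (4), $\|Q-M\|_*\le C\eta$, and so $\|Q-P\|_*\le3\sqrt D$.

Put

$$
\pi=s\,\xi^\top P\xi,\qquad \zeta=s\,\xi^\top(Q-P)\xi.
$$

The step is *tame* if $|\pi|\le\frac14$, $|\zeta|\le\frac14$ and $\|Q\xi\|^2\le\sqrt D$. Define

$$
\chi=\frac{1\{\text{tame}\}}{1+\zeta},\qquad R_k=Q-s\chi\,Q\xi\xi^\top Q.
$$

At a tame step, $w_k=1/(1-\pi)\in[\frac45,\frac43]$ and $1/w_k+s\xi^\top Q\xi=1+\zeta>0$. The Sherman–Morrison formula then gives

$$
R_k=(R_{k-1}^{-1}-s\Gamma+sw_k\xi\xi^\top)^{-1}\succ0.
$$

Every $R_k$ is therefore positive definite. If all steps are active and tame, then $R_{2n}=\hat R$.

**An active step is usually tame.** By the definition of $\|\cdot\|_*$ and by (4),

$$
\mathbb E_k\zeta^2\le\frac{9D}{n^2},\qquad \mathbb E_k\big(\xi^\top(P-R)\xi\big)^2\le\frac D{n^2},\qquad \mathbb E_k\|Q\xi\|^4\le C\eta^2. \tag{9}
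$$

Since $R\preceq2R^2$, we have $\operatorname{tr}(R\Gamma)\le2\eta$. Also $\|\Gamma^{1/2}R\Gamma^{1/2}\|_F^2\le2D/n^2$. For small $\eta$, (3) gives $\mathbb P(\xi^\top R\xi>1/8)\le CD/n^2$. Together with (9) and Markov's inequality, this yields

$$
\mathbb P_k(\text{not tame})\le\frac{CD}{n^2},\qquad \mathbb E_k(\chi-1)^2\le\frac{CD}{n^2}. \tag{10}
$$

**Increments.** The identities for $Q-M$ give

$$
R_k-R_{k-1}=QZQ,\qquad Z=-s(\chi\xi\xi^\top-\Gamma)-\Gamma M\Gamma.
$$

Let $y,y'$ be determined before step $k$. By (4), $\mathbb E_k(\xi^\top y)^4\le C|y|^4/n^2$. With (10) and the Cauchy–Schwarz inequality, we get

$$
\big|y'^\top(\mathbb E_kZ)y\big|\le\frac{C\sqrt D}{n^2}|y||y'|,\qquad \mathbb E_k(y^\top Zy)^2\le\frac C{n^2}|y|^4.
$$

We also have $\mathbb E_k\|QZy\|^m\le CDn^{-2}|y|^m$ for $m=2,4$. For the random term of $Z$, this follows from (9) and Cauchy–Schwarz when $m=2$, and from $\|Q\xi\|^4\le D$ on $\{\chi\ne0\}$ when $m=4$. The other two terms of $QZy$ have norm at most $C\sqrt D|y|/n$.

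Now let $q$ be determined before step $k$, and put $Y=R_{k-1}q$ and $X=(R_k-R_{k-1})q$. Taking $y=Qq$ above, and using $\|QS^{1/2}\|\le4\sqrt D$, gives

$$
\begin{aligned}
\|\mathbb E_kX\|&\le\frac{C\eta}n|Y|, & \mathbb E_k\|X\|^m&\le\frac{C\eta}n|Y|^m\quad(m=2,4),\\
\big|\mathbb E_k\,q^\top X\big|&\le\frac{C\sqrt D}{n^2}|Y|^2, & \mathbb E_k(q^\top X)^2&\le\frac C{n^2}|Y|^4.
\end{aligned} \tag{11}
$$

These bounds hold trivially at inactive steps.

**Accumulation.** Every Euclidean seminorm satisfies

$$
\|Y+X\|^4\le\|Y\|^4+4\|Y\|^2\langle Y,X\rangle+8\|Y\|^2\|X\|^2+3\|X\|^4.
$$

By (11), the fourth moment of $R_kq$ grows by a factor of at most $1+C\eta/n$ per step, both for $\|\cdot\|$ and for $|\cdot|$. So if $q$ is determined by the first $j$ samples, then conditionally on those samples, for all $k\ge j$,

$$
\mathbb E\|R_kq\|^4\le C\|R_jq\|^4,\qquad \mathbb E|R_kq|^4\le C|R_jq|^4. \tag{12}
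$$

Split each increment into its conditional mean and a martingale difference. Apply Cauchy–Schwarz to the sum of the means and Doob's inequality to the martingale. Then (11) and (12) give, under the same conditioning,

$$
\mathbb E\max_{k\ge j}\|(R_k-R_j)q\|^2\le C(\eta+\eta^2)|R_jq|^2\le C\eta|R_jq|^2, \tag{13}
$$

$$
\mathbb E\max_{k\ge j}\big(q^\top(R_k-R_j)q\big)^2\le C\Big(\frac1n+\frac D{n^2}\Big)|R_jq|^4\le\frac Cn|R_jq|^4. \tag{14}
$$

**The event $\mathcal E$.** Take $j=0$. Sum (13) over the columns $q$ of $S^{1/2}$, and integrate (14) over $q$ distributed as $a$ and as $b$. With (4), this gives

$$
\mathbb E\max_k\|(R_k-R)S^{1/2}\|_F^2+\mathbb E\max_k\|R_k-R\|_*^2\le C\eta D.
$$

Thus all $R_k$ are good with probability at least $1-C\eta$. By (10), all active steps are tame with probability at least $1-C\eta$. Let $\mathcal E$ be the intersection of these two events. On $\mathcal E$ every step is active, so $\hat R=R_{2n}$ is good. Part (a) follows from (13).

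**Parts (b) and (c).** At an active and tame step $i$ we have $\psi'(w_i)=\pi(1-\pi)$, and direct calculation gives

$$
R_i\xi_i=\frac{1-\pi}{1+\zeta}\,Q\xi_i,\qquad s_i\xi_i^\top R_i\xi_i-\psi'(w_i)=\frac{(1-\pi)^2\zeta}{1+\zeta}.
$$

Take $j=i$ and $q=\xi_i\,1\{\text{step }i\text{ is active and tame}\}$. By (9), $\mathbb E\|R_iq\|^4\le C\eta^2$. So (12) bounds the $i$-th term of (b) by $C\eta^2$. By (9) and (14), the $i$-th term of (c) is at most $C(D/n^2+\eta^2/n)$. Summing over $i$ finishes the proof. ∎

### C.2 Proof of Lemma 4

Let $z=\hat w_\nu-w^*$, and let $f_j>-1$ be the eigenvalues of $F$. Optimality gives $\langle\nabla\Phi_\nu(\hat w_\nu),z\rangle\ge0$. Therefore

$$
\begin{aligned}
g\|z\|&\ge\langle\nabla\Phi_\nu(w^*)-\nabla\Phi_\nu(\hat w_\nu),z\rangle\\
&\ge\operatorname{tr}\big[(R^*-P_\nu)(P_\nu^{-1}-R^{*-1})\big]+\frac{\|z\|^2}7=\sum_j\frac{f_j^2}{1+f_j}+\frac{\|z\|^2}7.
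\end{aligned}
$$

Hence $\|z\|\le7g$ and $\sum_jf_j^2/(1+f_j)\le7g^2/4<1/2$. The second bound forces every $f_j<1$, and so $\sum_jf_j^2\le4g^2$. ∎

### C.3 Proof of Lemma 5

Write $w=\hat w_\nu$ and $P=P_\nu$. Since $\hat H_{\nu'}=\hat H_\nu+h\nu\hat B$, the vector $w$ is feasible for $\nu'$. Let $w'=\hat w_{\nu'}$ and $z=w'-w$. Put $\ell_i=\nu b_i^\top Pb_i/n$. The left side of (8) equals $\sum_{i,j}(\nu b_i^\top Pb_j/n)^2$, so $\|\ell\|\le1/\tau$.

For $X\succeq0$ we have $\log\det(I+X)\ge\operatorname{tr}X-\|X\|_F^2/2$. With $\hat B(w)\preceq\frac32\hat B(\mathbf 1)$ and (8), this gives

$$
\Phi_{\nu'}(w')\ge\Phi_{\nu'}(w)\ge\Phi_\nu(w)+h\sum_iw_{n+i}\ell_i-\frac{9h^2}{8\tau^2}.
$$

In the other direction, bound $\log\det$ by its tangent at $\hat H_\nu(w)$ and use $\psi''\ge1/7$:

$$
\Phi_{\nu'}(w')\le\Phi_\nu(w)+\langle\nabla\Phi_\nu(w),z\rangle+h\sum_iw'_{n+i}\ell_i-\frac{\|z\|^2}{14}.
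$$

Small moves from $w$ toward $w'$ remain feasible for $\nu$, so $\langle\nabla\Phi_\nu(w),z\rangle\le0$. Comparing the two displays,

$$
\frac{\|z\|^2}{14}\le\frac h\tau\|z\|+\frac{9h^2}{8\tau^2},
$$

which gives $\|z\|\le16h/\tau$.

Finally, (8) implies $\nu\hat B(w)\preceq\frac3{2\tau}\hat H_\nu(w)$, so $\hat H_\nu(w)\succeq\frac\tau3\hat A(w)$. The second claim follows from $\hat H_{\nu'}(w)=(1-h)\hat H_\nu(w)+h\hat A(w)$. ∎

### C.4 Proof of Theorem 6

The algorithm is equivariant under invertible linear maps. Rescaling $b$ only shifts the grid, and we use only its spacing. So assume $A=I$, $p_j=e_j$ and $\mu_1=1$.

We choose a large $L=L(K,\delta)\ge1$, then a small $\theta=\theta(K,\delta)$, and require $n\ge4\cdot10^4L^2D_0/\theta$. Every $t\le2L\tau$ then satisfies $t\le1/100$ and $D_0\le t^{-2}$.

Let $t_0=\tau/300$. Let $\mathcal T$ consist of $t_0$ and all $t\in[t_0,2L\tau]$ for which $1-t$ is a grid point. In this range the grid spacing lies between $\tau/2$ and $\tau$. So $|\mathcal T|\le CL$, and $\mathcal T$ contains a grid value $t_1\in[L\tau,2L\tau]$.

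For $t\in\mathcal T$ and $\nu=1-t$, we use Lemma 3 with the pair $(a,\sqrt\nu\,b)$ and $H_0=A_0$. Here $R=(I-\nu B)^{-1}$ is diagonal, with $R_{11}=1/t$ and $R_{jj}\le1/g_j$ for $j\ge2$. Also $S\preceq2I$ and $S_{jj}\le\sigma_j$. We may therefore take $D=3/t^2$, and then $\eta\le C\theta$.

**Step 0: crude bounds.** With probability at least $1-C\theta$, both batches satisfy

$$
\hat A(w)\succeq\tfrac16I,\qquad \hat B(w)\preceq4I\qquad\text{for all }w\in[\tfrac12,\tfrac32]^{2n}. \tag{15}
$$

To see this, apply Lemma 3 twice with $P=R$ and $D=4D_0\le4\theta n$. Use first the pair $(a,0)$ with $H_0=A_0-I/2$, and then the pair $(0,b)$ with $H_0=2I$. Positive definiteness and the range of the weights give $\hat A(\mathbf 1)\succeq\frac38I$ and $\hat B(\mathbf 1)\preceq\frac52I$. These imply (15).

**Step 1: the program finds the weights.** For $t\in\mathcal T$, apply Lemma 3 to the first batch with $P=R$. Call the resulting weights and inverse $w^*$ and $R^*$. The sum in part (c) is $\|\nabla\Phi_\nu(w^*)\|^2$.

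Fix a small $g=g(K)\le1/7$. By parts (a) and (c), with probability at least $1-CL\theta$, the event $\mathcal E$ holds for every $t\in\mathcal T$, together with

$$
\|\nabla\Phi_\nu(w^*)\|\le g,\qquad \|tR^*e_1-e_1\|\le\tfrac12. \tag{16}
$$

Lemma 4 gives $\|\hat w_\nu-w^*\|\le1$ and $P_\nu\preceq2R^*$. By (4), with $|F|=(F^2)^{1/2}$,

$$
\|P_\nu-R^*\|_*\le C\operatorname{tr}\big(SR^{*1/2}|F|R^{*1/2}\big)\le C\|R^{*1/2}SR^{*1/2}\|_F\|F\|_F\le Cg\sqrt D.
$$

For small $g$ we conclude that

$$
\|P_\nu-R\|_*\le\sqrt D\qquad\text{for all }t\in\mathcal T. \tag{17}
$$

By part (b), outside a further event of probability $\delta/4$,

$$
\sum_i\|R^*\xi_i\|^4\le\frac C{\delta t^4n}\qquad\text{for }t\in\{t_0,t_1\}. \tag{18}
$$

**Step 2: the shift $\nu=1-t_1$ is accepted.** By $P_\nu\preceq2R^*$, (15), Cauchy–Schwarz and (18),

$$
\operatorname{tr}\big[(\nu\hat B(\mathbf 1)P_\nu)^2\big]\le4\operatorname{tr}\big[(\nu\hat B(\mathbf 1)R^*)^2\big]\le16\sum_{i>n}\|R^*\xi_i\|^2\le\frac C{\sqrt\delta\,L^2\tau^2}.
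$$

This is at most $\tau^{-2}$ for large $L$.

**Step 3: no shift $\nu\ge1-t_0$ is accepted.** Suppose that one is, and write $\nu'=1-t_0=(1-h)\nu$. Take $w^*$, $R^*$ and $\xi_i$ at the shift $\nu'$, and put $r=t_0R^*e_1$. By (16) and (18),

$$
\|r\|\ge\tfrac12,\qquad r^\top\hat H_{\nu'}(w^*)r=t_0\,e_1^\top r\le2t_0,\qquad \sum_i(\xi_i^\top r)^4\le\frac C{\delta n}.
$$

Lemma 5 and Step 1 give $\|\hat w_\nu-w^*\|\le1+16h/\tau$. We bound $r^\top\hat H_{\nu'}(\hat w_\nu)r$ below by Lemma 5 and (15), and above by Cauchy–Schwarz:

$$
\frac{\tau+h}{72}\le r^\top\hat H_{\nu'}(\hat w_\nu)r\le2t_0+\Big(1+\frac{16h}\tau\Big)\sqrt{\frac C{\delta n}}\le\frac\tau{150}+C\sqrt{\frac\theta\delta}\,(\tau+h).
$$

This is impossible for small $\theta$.

Hence $\hat\nu=1-t$ for some $t\in\mathcal T$, and $0\le\log\hat\mu\le4L\tau$. This proves the first claim. The Rayleigh quotient of $r$ also gives $\tilde\mu\ge1/6$, so the scan visits $O(1/\tau)$ grid points.

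**Step 4: the direction.** Condition on the first batch, and let $t=1-\hat\nu$. By (17), Lemma 3 applies to the second batch with $P=P_{\hat\nu}$. Its weights are those of the algorithm. Write $\tilde A=\hat A(w)$, $\tilde B=\hat\nu\hat B(w)$ and $\tilde R=(\tilde A-\tilde B)^{-1}$. Let $W=\operatorname{diag}(0,\sqrt{\kappa_2},\dots,\sqrt{\kappa_d})$.

By part (a) and Markov's inequality, with probability at least $1-C\theta$ the event $\mathcal E$ holds and

$$
\|t\tilde Re_1-e_1\|\le\tfrac12,\qquad \|W(\tilde R-R)\|_F^2\le\sum_{j\ge2}\frac{\kappa_j\sigma_j}{g_j^2}.
$$

Since $\tilde A-\tilde B\succ0$, the output $\hat p$ is also a top generalized eigenvector of $(\tilde B,\tilde A-\tilde B)$. Let $\lambda$ be its eigenvalue. The test vector $r=t\tilde Re_1$ satisfies

$$
r^\top(\tilde A-\tilde B)r\le2t,\qquad r^\top\tilde Br\ge\frac1{24}-2t\ge\frac1{48}.
$$

Thus $\lambda\ge1/(96t)$. From $\hat p=\tilde R\tilde B\hat p/\lambda$, $\|\hat p\|=1$ and (15), we get

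$$
\sum_{j\ge2}\kappa_j\beta_j^2=\|W\hat p\|^2\le Ct^2\|W\tilde R\|^2\le Ct^2\left(\max_{j\ge2}\frac{\kappa_j}{g_j^2}+\sum_{j\ge2}\frac{\kappa_j\sigma_j}{g_j^2}\right).
$$

Finally, $t^2\le4L^2/(\theta n)$. The total failure probability is at most $CL\theta+\delta/4$, which is at most $\delta$ for small $\theta$. ∎

### C.5 Proof of Corollary 7

Here $\sigma_j=\mu_j/\mu_1$, so the two definitions of $D_0$ agree. Take all $\kappa_j=1$. If $\mu_2\le\mu_1/2$ then $g_2^{-2}\le4$, and otherwise $g_2^{-2}\le2\sigma_2g_2^{-2}$. In both cases $\max_jg_j^{-2}\le4D_0$, and Theorem 6 gives the result. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 8

The vectors $a$ and $b$ are $K$-regular by Lemma 1. Let

$$
G=\begin{bmatrix}E_{xx}&0\\0&E_{yy}\end{bmatrix},\qquad T=\begin{bmatrix}0&E_{xy}\\E_{xy}^\top&0\end{bmatrix},
$$

so that $A=G-T$ and $B=G+T$. Choose $G$-orthonormal vectors $f_j$ with $Tf_j=\lambda_jGf_j$ and $f_1=(u^*,v^*)/\sqrt2$. The $\lambda_j$ are $\rho_1,\dots,\rho_{d_x}$ and $-\rho_1,\dots,-\rho_{d_y}$, in decreasing order. Then

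$$
p_j=\frac{f_j}{\sqrt{1-\lambda_j}},\qquad \mu_j=\frac{1+\lambda_j}{1-\lambda_j},\qquad \frac1{g_j}=\frac{(1+\rho_1)(1-\lambda_j)}{2(\rho_1-\lambda_j)}\le\frac{1-\lambda_j}{\rho_1-\lambda_j}.
$$

Put $\kappa_j=(1-\rho_1)/(1-\lambda_j)$. Then

$$
\sum_{j\ge2}\frac{\kappa_j}{g_j^2}\le V':=\sum_{j=2}^d\frac{(1-\rho_1)(1-\lambda_j)}{(\rho_1-\lambda_j)^2}.
$$

Since $\rho_1-\rho_j\le\rho_1(1-\rho_j)$, every $V_j$ is at least $(1-\rho_1)/\rho_1^2$. Each of the $d_y$ terms of $V'$ that comes from some $-\rho_k$ is at most twice this quantity. So $V'\le V+2d_yV/(d_x-1)\le5V$.

Also $(1-\lambda_j)^2\le2(\rho_1-\lambda_j)^2+2(1-\rho_1)(1-\lambda_j)$. This gives $D_0\le4d+20V$.

Apply Theorem 6 with failure probability $\delta/2$, once with these $\kappa_j$ and once with all weights equal to $1$. For $N\ge C_3(d+V)$, the second application gives $\beta_1^2\ge1/2$. The first then shows that $\hat p$ is proportional to $f_1+z$, where

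$$
z^\top Gz=\beta_1^{-2}\sum_{j\ge2}\kappa_j\beta_j^2\le\frac{30C_1V}n<\frac12.
$$

Write $z=(z_x,z_y)$. In the $E_{xx}$ inner product, the angle between $u^*/\sqrt2+z_x$ and $u^*$ is acute, and its squared sine is at most $2z_x^\top E_{xx}z_x$. The same holds in the second view. Since $1-\cos\le\sin^2$ for acute angles, $\operatorname{err}(\hat u,\hat v)\le z^\top Gz$.

Finally, $\hat\rho=\tanh(\frac12\log\hat\mu)$ and $\rho_1=\tanh(\frac12\log\mu_1)$. Concavity of $\tanh$ on $[0,\infty)$ gives $0\le\hat\rho-\rho_1\le\frac12(1-\rho_1^2)\log(\hat\mu/\mu_1)$. ∎

### D.2 Proof of Theorem 9

Let $\Sigma_0$ be the joint covariance with identity auto-covariances and diagonal cross-covariance $(\rho_j)$. Let $\bar u$ be the estimate of $u^*$, scaled to unit length. In all models below,

$$
\operatorname{err}\ge\tfrac12\big(1-|\bar u^\top u^*|\big)=\tfrac14\min_\pm\|\bar u\mp u^*\|^2. \tag{19}
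$$

**The term $V/\epsilon$.** We use Assouad's method with an ordered product of rotations. The order ensures that changing the $j$-th angle, for $j\le d_y$, mixes only correlations between $\rho_j$ and $\rho_1$.

Put

$$
\phi_j^2=V_j\min\Big\{\frac1{32N},\frac1{4V}\Big\},\qquad \Lambda=\sum_{j\ge2}\phi_j^2=\min\Big\{\frac V{32N},\frac14\Big\}.
$$

Let $O_j(\phi)$ rotate coordinates $(1,j)$ of $x$ by the angle $\phi$, and do the same to $y$ if $j\le d_y$. For signs $\omega=(\omega_2,\dots,\omega_{d_x})$, let

$$
O_\omega=O_{d_x}(\omega_{d_x}\phi_{d_x})\cdots O_2(\omega_2\phi_2),\qquad \mathbb P_\omega=\mathcal N(0,O_\omega\Sigma_0O_\omega^\top).
$$

The leading direction $u^*$ of $\mathbb P_\omega$ has first coordinate $\prod_k\cos\phi_k\ge\sqrt{3/4}$. Its $j$-th coordinate is $\omega_j\sin\phi_j\prod_{2\le k<j}\cos\phi_k$, whose square is at least $\phi_j^2/2$.

Suppose that $\omega$ and $\omega'$ differ only at $j$. Then

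$$
O:=O_\omega^\top O_{\omega'}=U^\top O_j(\pm2\phi_j)\,U,
$$

where $U$ is a product of rotations with indices below $j$. In an eigenbasis of $\Sigma_0$ with eigenvalues $m_k$, the sum of the two Kullback–Leibler divergences between $\mathbb P_\omega$ and $\mathbb P_{\omega'}$ is

$$
\frac12\sum_{k,l}O_{kl}^2\,\frac{(m_k-m_l)^2}{m_km_l}. \tag{20}
$$

There are two cases.

- If $j\le d_y$, then $O$ acts identically on the first $j$ coordinates of the two views and fixes the rest. It mixes the eigenvalues $\{1+\rho_k\}_{k\le j}$ among themselves, and likewise $\{1-\rho_k\}_{k\le j}$. In either group, ratios of eigenvalues are at most $(1-\rho_j)/(1-\rho_1)$. So the fraction in (20) is at most $1/V_j$. Also $\|O-I\|_F^2\le16\phi_j^2$.
- If $j>d_y$, the fraction is at most $4\rho_1^2/(1-\rho_1^2)\le4/V_j$, and $\|O-I\|_F^2\le8\phi_j^2$.

In both cases, (20) is at most $16\phi_j^2/V_j\le1/(2N)$. By Pinsker's inequality, the two $N$-sample laws are within total variation distance $1/2$.

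Choose the sign of $\bar u$ so that $\bar u_1\ge0$, and draw $\omega$ uniformly. Let $X=\sum_j\phi_j^2\,1\{\operatorname{sign}\bar u_j\ne\omega_j\}$. Then $\mathbb EX\ge\Lambda/4$ and $X\le\Lambda$, so $\mathbb P(X\ge\Lambda/8)\ge1/7$.

We have $\|\bar u-u^*\|^2\ge X/2$ and $\|\bar u+u^*\|^2\ge3/4\ge X/2$. By (19), the error is at least $\Lambda/64$ with probability at least $1/7>0.1$. Hence $\epsilon\ge\Lambda/64$. Since $\epsilon<1/256$, this gives $N\ge V/(2048\epsilon)$.

**The term $d$.** We may assume $N<d_x$. Draw $(x_i^0,y_i)$ from $\mathcal N(0,\Sigma_0)$ and set $x_i=Ux_i^0$, where $U$ is a Haar orthogonal matrix. Then $u^*=Ue_1$.

Reveal the $x_i^0$ to the estimator as well. This determines $U$ on their span. Conditionally, $u^*$ is a known vector $f$ plus a uniformly oriented vector of squared length $1-\|f\|^2$ in an orthogonal subspace of dimension $d_x-N$. Since $\mathbb E\|f\|^2=N/d_x$,

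$$
\mathbb E(\bar u^\top u^*)^2\le\mathbb E\Big[\|f\|^2+\frac{1-\|f\|^2}{d_x-N}\Big]=\frac{N+1}{d_x}.
$$

By (19), the left side is at least $0.9(1-2\epsilon)^2\ge0.88$. As $d_x\ge2$, we get $N\ge0.38\,d_x\ge d/6$. ∎
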